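\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\bigoh}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\method}{\textsc{DampMir}}
\newcommand{\adamir}{\textsc{AdaMir}}

\begin{document}

\title[Adaptive acceleration under relative regularity]{Adaptive acceleration under relative regularity:\\ One method for Lipschitz and non-Lipschitz problems}
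\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \adamir{} method of Antonakopoulos and Mertikopoulos adapts to relative continuity and relative smoothness, with rates $\bigoh(\log T/\sqrt T)$ and $\bigoh(1/T)$. We give a method that removes the logarithm, keeps the $\bigoh(1/T)$ rate, and also attains $\bigoh(1/T^2)$ on Lipschitz smooth problems. Its acceleration survives singular perturbations. If the objective is the sum of an $L$-smooth function and an $\ell$-relatively smooth function, the rate is $\bigoh(L/T^2+\ell/T)$, although only gradients of the sum are observed. This holds for every strongly convex Bregman function, without triangle scaling or a finite Bregman diameter. The method uses no function values and no problem constants. Gradient noise of unknown size $\sigma$ adds $\bigoh(\sigma/\sqrt T)$ to each rate, whether or not the objective is relatively continuous. The main ingredient is a second Bregman term that damps the averaged iterate.
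\end{abstract}

\maketitle

\section{Introduction}

The speed of a first-order method depends on the regularity of the objective. After $T$ gradient queries, the optimal error is of order $1/\sqrt T$ for Lipschitz continuous convex functions and $1/T^2$ for Lipschitz smooth ones. Gradient noise of size $\sigma$ adds $\sigma/\sqrt T$ \cite{NY83,Lan12}. Adaptive methods such as \textsc{AcceleGrad} and \textsc{UnixGrad} are designed to reach these rates without being told which case they face \cite{LYC18,KLBC19}.

Objectives with singularities, such as those of Fisher markets and Poisson inverse problems, fall outside these classes. They are often smooth \cite{BDX11,BBT17,LFN18} or continuous \cite{Lu19,ZPSH20} \emph{relative} to a Bregman function. The corresponding rates are $1/T$ and $1/\sqrt T$, and relative smoothness alone does not allow acceleration \cite{DTAB22,AO26}.

Antonakopoulos and Mertikopoulos \cite{AM21} showed that one method, \adamir, adapts to both relative classes. Their main theorem gives $\bigoh(\log T/\sqrt T)$ under relative continuity. Under relative smoothness it gives $\bigoh(1/T)$, with a constant that depends on the limit of the step-size. When both conditions hold, the constant is explicit and at least quadratic in the smoothness modulus. Their stochastic bounds contain logarithmic factors and involve the relative continuity constant, even in the smooth case.

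The user therefore still has to choose between an accelerated method and one that tolerates singularities. Neither choice is satisfactory for a smooth objective with a small singular perturbation. The perturbation destroys Lipschitz smoothness, while the relative theory gives up acceleration for the entire objective.

\medskip\noindent\textbf{Our contributions.}
We propose an adaptive \emph{damped mirror-prox} method, \method, with the following guarantees.
\begin{enumerate}
\item With exact gradients, it attains $\bigoh(1/\sqrt T)$ under relative continuity, $\bigoh(1/T)$ under relative smoothness, and $\bigoh(1/T^2)$ under Lipschitz smoothness. The bounds are linear in the respective moduli and have no logarithmic factors. They hold on arbitrary domains, after a logarithmic number of iterations.
\item For the sum of an $L$-smooth function and an $\ell$-relatively smooth function, it attains $\bigoh(L/T^2+\ell/T)$. It needs neither the decomposition nor the constants.
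\item With bounded noise, each bound increases by $\bigoh(\sigma/\sqrt T)$. Relative continuity is not needed for this. On unbounded domains, the method is run in a ball whose radius depends on $T$ and not on the problem.
\end{enumerate}
The second rate does not follow from running two existing methods side by side. To our knowledge, it is new for general Bregman functions even when $L$ and $\ell$ are known. Its price is a prox-step with two Bregman terms instead of one, which requires no further information about the objective.

\medskip\noindent\textbf{Related work.}
Table~\ref{tab} lists the closest guarantees. Stonyakin et al.\ \cite{STASG21} obtain both relative rates from function values and a target accuracy. Kunstner et al.\ \cite{KDPT26} obtain them from function values and the optimal value. Liu \cite{Liu26} treats relative smoothness, relative continuity and heavy-tailed noise together, with tuned step-sizes. The accelerated results of that paper assume smoothness in a norm.

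Accelerated Bregman methods are known under triangle scaling conditions \cite{HRX21,GP18} and under bounded local distortion \cite{Sci26}. When the divergence is jointly convex, the triangle scaling argument can also absorb a relatively smooth summand. We assume none of these properties.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccl}
\toprule
 & LS & LS $+$ RS & RC & Noise & Additional input\\
\midrule
\textsc{UnixGrad} \cite{KLBC19} & $L/T^2$ & -- & -- & yes & Bregman diameter\\
Universal \cite{STASG21} & $L/T$ & $(L+\ell)/T$ & $1/\sqrt T$ & -- & values, accuracy\\
Mirror Polyak \cite{KDPT26} & $L/T$ & $(L+\ell)/T$ & $1/\sqrt T$ & -- & values, $\min f$\\
Mirror descent \cite{Liu26} & $L/T$ & $(L+\ell)/T$ & $1/\sqrt T$ & yes & problem constants\\
\adamir{} \cite{AM21} & $\bigoh(1/T)$ & $\bigoh(1/T)$ & $\log T/\sqrt T$ & under RC & none\\
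\method & $L/T^2$ & $L/T^2+\ell/T$ & $1/\sqrt T$ & yes & none\\
\bottomrule
\end{tabular}
\medskip
\caption{Rates under Lipschitz smoothness (LS, modulus $L$), for sums with a relatively smooth function (RS, modulus $\ell$), and under relative continuity (RC). Factors that depend on the initialization are omitted.}
\label{tab}
\end{table}

Several of our tools come from earlier work. We combine mirror-prox \cite{Nem04} with gradient queries at weighted averages, as in \cite{KLBC19}; see also \cite{AT06,Cut19}. We bound gradient differences by the three-point argument of Cohen, Sidford and Tian \cite{CST21}. Upper models with an additive error, and doubling after a failed test, come from the theory of inexact and universal methods \cite{DGN14,Nes15,SGDTA22}. Accumulating Bregman residuals is the idea behind \adamir. What we add is the damping term with its energy inequality, and an output rule that makes restarts compatible with noise.

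\section{Problem setup and preliminaries}

\noindent\textbf{Problem statement.}
Let $\V$ be a finite-dimensional normed space, with dual norm $\norm{\cdot}_*$. We minimize a proper, lower semicontinuous (l.s.c.) convex function $f$ on $\V$. Its domain $\X$ need not be closed or bounded. We assume that $f$ has a minimizer, and we fix one, denoted $x^*$.

\medskip\noindent\textbf{The oracle model.}
Let $\nabla f$ be a fixed measurable selection of $\partial f$. A query at $x$ returns $\nabla f(x)+U$, where
\begin{equation}\label{eq:SFO}\tag{SFO}
\E[U\mid\text{all previous answers}]=0
\qquad\text{and}\qquad
\norm{U}_*\le\sigma\quad\text{almost surely}.
\end{equation}
This is the model of \cite{AM21}. The method does not know $\sigma$, and the case $\sigma=0$ is called deterministic.

\section{Lipschitz regularity and relative regularity}

\subsection{Bregman functions}
We use the definition of \cite{AM21}, with the norm rescaled so that the strong convexity modulus is $1$.

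\begin{definition}
A proper l.s.c.\ convex function $h$ is a \emph{Bregman function} on $\X$ if:
\begin{enumerate}
\item the set $\X_h=\dom\partial h$ satisfies $\X_h\subseteq\X\subseteq\dom h$;
\item $\partial h$ has a continuous selection $\nabla h$ on $\X_h$;
\item the divergence $D(p,x)=h(p)-h(x)-\ip{\nabla h(x)}{p-x}$ is at least $\frac12\norm{p-x}^2$ for all $x\in\X_h$ and $p\in\dom h$.
\end{enumerate}
\end{definition}

All queries will lie in $\X_h$, and we assume that $\nabla f$ is defined there. We write
\[
D_f(p,x)=f(p)-f(x)-\ip{\nabla f(x)}{p-x}\ge0 .
\]

\subsection{A mixed upper model}
Lipschitz smoothness, relative smoothness and relative continuity require, respectively, that for all $p,x\in\X_h$,
\begin{align}
D_f(p,x)&\le \tfrac L2\norm{p-x}^2,\label{eq:LS}\tag{LS}\\
D_f(p,x)&\le \ell D(p,x),\label{eq:RS}\tag{RS}\\
\ip{\nabla f(x)}{x-p}&\le G\sqrt{2D(p,x)}.\label{eq:RC}\tag{RC}
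\end{align}
We treat all three through one inequality.

\begin{definition}
A triple $(L,\ell,\delta)$ of nonnegative numbers is \emph{admissible} for $f$ if
\begin{equation}\label{eq:mixed}
D_f(p,x)\le \tfrac L2\norm{p-x}^2+\ell D(p,x)+\delta
\qquad\text{for all }p,x\in\X_h .
\end{equation}
Given a scale $R>0$, the \emph{regularity profile} of $f$ is
\begin{equation}\label{eq:profile}
\varepsilon_T=\inf\left\{\frac{LR}{kT}+\frac{\ell R}{T}+k\delta\;:\;(L,\ell,\delta)\text{ admissible},\ k\in\{1,T\}\right\}.
\end{equation}
\end{definition}

Our only regularity assumption is that some triple is admissible. Then $\varepsilon_T\le\varepsilon_1<\infty$. The choices $k=1$ and $k=T$ will correspond to running without and with momentum.

\subsection{Examples}
In the decompositions below, the summands are l.s.c.\ convex functions, and $\nabla f$ is the sum of their selected subgradients. Any summand may be zero.

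\begin{proposition}\label{prop:examples}
The regularity profile satisfies the following bounds.
\begin{enumerate}
\item Let $f=f_1+f_2+f_3$, where $f_1$ satisfies \eqref{eq:LS}, $f_2$ satisfies \eqref{eq:RS}, and $\norm{\nabla f_3}_*\le M$. Then
\[
\varepsilon_T\le \frac{LR}{T^2}+\frac{\ell R}{T}+3M\sqrt{\frac RT}.
\]
\item Let $f=f_1+f_2$, where $f_1$ satisfies \eqref{eq:RS} and $f_2$ satisfies \eqref{eq:RC}. Then
\[
\varepsilon_T\le \frac{\ell R}{T}+4G\sqrt{\frac RT}.
\]
\item Suppose that $D_f(p,x)\le M\bigl(\frac12\norm{p-x}^2\bigr)^aD(p,x)^b$ on $\X_h\times\X_h$, where $a,b\ge0$ and $a+b\le1$. Then
\[
\varepsilon_T\le 3MR^{a+b}\,T^{-\max\{a+b,\;3a+2b-1\}}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:bregman}. In the third part, $b=0$ and $a=(1+\nu)/2$ give the classical rate $T^{-(1+3\nu)/2}$ for $\nu$-H\"older gradients. The case $a=0$ interpolates between the two relative rates, and the case $a+b=1$ gives every exponent between $1$ and $2$.

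\section{Adaptive damped mirror-prox}

The method takes a starting point $x_\circ\in\X_h$ and two arbitrary numbers $\beta_0,R>0$. It consists of successive \emph{runs}. Each run has a fixed weight $\beta>0$ and its own clock $t=1,2,\dots$. It is of one of two types:
\[
k_t=1\quad\text{(a \emph{plain} run)},
\qquad\qquad
k_t=\frac{t+1}{2}\quad\text{(an \emph{inertial} run)}.
\]

\subsection{The damped prox-mapping}
Step $t$ starts from three points $X_{t-1}$, $X^+_{t-1}$ and $Z^+_{t-1}$. All three equal $x_\circ$ when $t=1$. Define the averaging map and the regularizer
\begin{equation}\label{eq:Phi}
A_t(z)=X_{t-1}+\frac{z-X_{t-1}}{k_t},
\qquad
\Phi_t(z)=D(z,Z^+_{t-1})+k_tD\bigl(A_t(z),X^+_{t-1}\bigr),
\end{equation}
and let
\[
P_t(g)=\argmin_{z\in\dom h}\{t\ip gz+\beta\Phi_t(z)\}.
\]
The step consists of the updates
\begin{equation}\label{eq:step}
\begin{aligned}
\hat Z_t&=P_t(0), & \hat X_t&=A_t(\hat Z_t), & \hat g_t&=\nabla f(\hat X_t)+\hat U_t,\\
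Z_t&=P_t(\hat g_t), & X_t&=A_t(Z_t), & g_t&=\nabla f(X_t)+U_t,\\
Z_t^+&=P_t(g_t), & X_t^+&=A_t(Z_t^+),
\end{aligned}
\end{equation}
where $\hat g_t$ and $g_t$ are the answers to two oracle queries.

\begin{proposition}\label{prop:wellposed}
The minimizer $P_t(g)$ exists and is unique, and all points in \eqref{eq:step} lie in $\X_h$.
\end{proposition}

In a plain run, $\Phi_t=2D(\cdot,Z_{t-1}^+)$, so \eqref{eq:step} is an ordinary mirror-prox step. In an inertial run, the second term of $\Phi_t$ damps the motion of the averaged point. It is there because a singular objective has to be controlled at the points where it is queried, and a general $h$ can have very different curvature at $z$ and at $A_t(z)$. The divergence of $\Phi_t$ measures both:
\begin{equation}\label{eq:B}
B_t(p,z)=D(p,z)+k_tD\bigl(A_t(p),A_t(z)\bigr).
\end{equation}

We assume that $P_t$ is computed exactly. For the Euclidean regularizer it is a projection. For a separable $h$ on a product of intervals it splits into scalar convex problems, and on a simplex these are coupled by one multiplier.

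\subsection{The method's step-size}
The \emph{residual} of step $t$ is $e_t=2q_t-\beta S_t$, where
\begin{equation}\label{eq:res}
q_t=t\ip{g_t-\hat g_t}{Z_t-Z_t^+},
\qquad
S_t=B_t(Z_t^+,Z_t)+B_t(Z_t,\hat Z_t).
\end{equation}
It is computed from $h$ and the two oracle answers. A run continues as long as its accumulated residual is at most $\beta R$. When this test fails, the method doubles $\beta$, switches type, and restarts.

\subsection{The \method{} algorithm}
The method is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Adaptive damped mirror-prox (\method)}\label{alg}
\begin{algorithmic}[1]
\For{$j=0,1,\dots$}
\State set $\beta=\beta_j=2^j\beta_0$ and $X_0=X_0^+=Z_0^+=x_\circ$
\State make the run inertial if $j$ is even, and plain if $j$ is odd
\For{$t=1,2,\dots$}
\State perform \eqref{eq:step} and compute $e_t$ \Comment{one iteration}
\State \textbf{if} $e_1+\dots+e_t\le\beta R$, accept the step
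\State \textbf{otherwise}, reject it and go to run $j+1$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

It can be stopped after any number $T$ of iterations. Rejected steps are counted, so exactly $2T$ queries have been made. Let $J$ be the number of rejections, and let $n_j$ be the number of accepted steps of run $j$, for $0\le j\le J$. Put $N=\sum_jn_j=T-J$. Within a run, write
\[
\bar Z_n=\frac{2}{n(n+1)}\sum_{t=1}^n tZ_t ,
\]
and let $Y_j$ be the point $\bar Z_{n_j}$ of run $j$. The output averages those runs that are long enough for their weight:
\begin{equation}\label{eq:output}
\bar X_T=\frac{\sum_{j\in\mathcal I}n_jY_j}{\sum_{j\in\mathcal I}n_j},
\qquad
\mathcal I=\Bigl\{j\le J:\ n_j\ge\frac N7\sqrt{\beta_j/\beta_J}\Bigr\}.
\end{equation}
If $N=0$, we set $\bar X_T=x_\circ$. Since
\begin{equation}\label{eq:geom}
\sum_{j\le J}\sqrt{\beta_j}\le(2+\sqrt2)\sqrt{\beta_J},
\end{equation}
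the runs outside $\mathcal I$ contain at most $(2+\sqrt2)N/7\le N/2$ accepted steps. Hence
\begin{equation}\label{eq:half}
\sum_{j\in\mathcal I}n_j\ge N/2,
\end{equation}
and the output is well defined.

\section{Deterministic analysis and results}

\subsection{Rate interpolation}
In both the deterministic and the stochastic analysis, we write
\begin{equation}\label{eq:eta}
D_*=D(x^*,x_\circ),
\qquad
\eta_T=\varepsilon_T+\frac{\beta_0R}{T^2}+\sigma\sqrt{\frac RT},
\qquad
\Lambda_T=\log_2\frac{32T^2\eta_T}{\beta_0R}.
\end{equation}
The sequence $\eta_T$ is bounded, so $\Lambda_T=\bigoh(\log T)$. The letter $C$ denotes an absolute constant. We have not optimized it; the proofs give $C=12544$.

\begin{theorem}\label{thm:det}
Let $\sigma=0$. For every Bregman function $h$, all $\beta_0,R>0$, and every $T\ge2\Lambda_T$, the output of \method{} satisfies
\begin{equation}\label{eq:main}
f(\bar X_T)-\min f\le C\Bigl(1+\frac{2D_*}{R}\Bigr)\eta_T .
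\end{equation}
In particular, the following bounds hold simultaneously.
\begin{enumerate}
\item If $f$ is the sum of an \eqref{eq:LS} function, an \eqref{eq:RS} function, and a function with subgradients bounded by $M$, then
\[
f(\bar X_T)-\min f\le C(R+2D_*)\left[\frac{L+\beta_0}{T^2}+\frac{\ell}{T}+\frac{3M}{\sqrt{RT}}\right].
\]
\item If $f$ is the sum of an \eqref{eq:RS} function and an \eqref{eq:RC} function, then
\[
f(\bar X_T)-\min f\le C(R+2D_*)\left[\frac{\beta_0}{T^2}+\frac{\ell}{T}+\frac{4G}{\sqrt{RT}}\right].
\]
\end{enumerate}
\end{theorem}

The condition $T\ge2\Lambda_T$ holds once $T$ exceeds a multiple of $\log(2+\eta_1/(\beta_0R))$. The scale $R$ need not bound $D_*$. The $1/\sqrt T$ terms are linear in $D_*$, as in \cite{AM21}, and take the tuned form $\sqrt{D_*/T}$ when $R$ is of order $D_*$. The terms in $L$ and $\ell$ take their tuned form for every $R\le D_*$.

None of the exponents attached to $L$, $\ell$, $M$ and $G$ can be improved uniformly over dimensions and Bregman functions. For $L$, $M$ and $G$, this follows from the Euclidean lower bounds \cite{NY83}. For $\ell$, it follows from the $\Omega(\ell/T)$ lower bound for the entropy on a high-dimensional simplex \cite{AO26}.

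\subsection{The key estimates}
The proof, given in Appendix~\ref{app:analysis}, starts from a bound that holds for every run and every convex objective.

\begin{proposition}\label{prop:regret}
After any $n\ge1$ steps of a run with weight $\beta$,
\begin{equation}\label{eq:regret}
\frac{n(n+1)}2\bigl[f(\bar Z_n)-\min f\bigr]
\le 2\beta D_*+\sum_{t=1}^ne_t+\sum_{t=1}^nt\ip{U_t}{x^*-Z_t}.
\end{equation}
\end{proposition}

Although the damping term has the growing coefficient $k_t$, it contributes only one additional $\beta D_*$ to \eqref{eq:regret}. In exchange, it lets the residual absorb both kinds of curvature.

\begin{lemma}\label{lem:res}
If $(L,\ell,\delta)$ is admissible and $\beta\ge4t(L/k_t+\ell)$, then, almost surely,
\[
e_t\le4tk_t\delta+16t^2\sigma^2/\beta .
\]
\end{lemma}

In an inertial run $t/k_t\le2$, so the requirement on $\beta$ coming from $L$ does not grow with $t$. This is the source of acceleration. The lemma also limits the number of restarts.

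\begin{lemma}\label{lem:stab}
Let $\bar\beta=32T^2\eta_T/R$. After $T$ iterations, $\beta_J\le\bar\beta$ and $J\le\Lambda_T$ almost surely.
\end{lemma}

\section{Stochastic analysis}

We now allow $\sigma>0$. Let $\rho$ be the diameter of $\X$ \emph{in norm}. It is finite on a simplex, for example, even though the Bregman diameter of the entropy is infinite.

\begin{theorem}\label{thm:stoch}
Suppose that \eqref{eq:SFO} holds and $\rho<\infty$. For every $T\ge2\Lambda_T$,
\begin{equation}\label{eq:stoch}
\E[f(\bar X_T)]-\min f\le C\Bigl(1+\frac{2D_*}{R}\Bigr)\eta_T+\frac{8\sigma\rho\Lambda_T}{T}.
\end{equation}
\end{theorem}

The diameter appears only in a term of order $\log T/T$. We can therefore handle an arbitrary domain by restricting it to a large ball.

\begin{corollary}\label{cor:unbounded}
Let $\X$ be arbitrary and fix $T\ge30$. Run \method{} with all prox-steps restricted to the closed ball of radius $\sqrt{RT}/\log_2T$ around $x_\circ$. If $T\ge32\eta_T/(\beta_0R)$ and $T/\log_2^2T\ge2D_*/R$, then
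\[
\E[f(\bar X_T)]-\min f\le(C+48)\Bigl(1+\frac{2D_*}{R}\Bigr)\eta_T .
\]
\end{corollary}

Both conditions hold for all large $T$. In the two cases of Theorem~\ref{thm:det}, and suppressing the dependence on $D_*$, $R$ and $\beta_0$, the expected error is thus
\[
\bigoh\Bigl(\frac L{T^2}+\frac\ell T+\frac{M+\sigma}{\sqrt T}\Bigr)
\qquad\text{and}\qquad
\bigoh\Bigl(\frac\ell T+\frac{G+\sigma}{\sqrt T}\Bigr).
\]

The difficulty in Theorem~\ref{thm:stoch} is that the noise determines which runs enter the output, so the noise terms of those runs need not have mean zero. The proof has two steps.

\smallskip\noindent\textbf{Step 1.}
The left side of \eqref{eq:regret} is nonnegative at every time. This lets us bound the error of the selected runs by a sum over all runs, with weights that are determined before the noise is drawn.

\smallskip\noindent\textbf{Step 2.}
Adding the rejected steps turns this sum into a martingale. There are at most $\Lambda_T$ such steps, and they account for the last term of \eqref{eq:stoch}.

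\smallskip
A term of this kind is unavoidable. The example below uses rare gradient errors, as in the lower bounds of Carmon and Hinder \cite{CH24}.

\begin{proposition}\label{prop:lower}
Let $\X=[0,T]$, $h(x)=x^2/2$ on $\X$, $x_\circ=0$ and $R=\beta_0=1$, with $T$ large. Suppose that a method makes at most $2T$ gradient queries and satisfies \eqref{eq:main}, possibly in expectation, on all deterministic problems. Then there is a stochastic problem on which its expected error is $\Omega(\sigma\rho/T)=\Omega(T)$, while the first term of \eqref{eq:stoch} is $\bigoh(\sqrt T)$.
\end{proposition}

\section{Concluding remarks}

One gradient method can attain the Lipschitz rates and the relative rates, and the costs of the two kinds of smoothness add. Three questions remain open. First, for the sum of an \eqref{eq:LS} function and an \eqref{eq:RC} function we obtain $\bigoh(L/T+G/\sqrt T)$, and we do not know whether the first term can be accelerated. Second, we do not know whether the rate $\bigoh(L/T^2+\ell/T)$ is attainable with a bounded number of ordinary prox-steps per query. Third, our guarantees concern the output $\bar X_T$. We have not proved that the query points converge, as they do for deterministic \adamir.

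\appendix

\section{Bregman regularizers and the damped prox-mapping}\label{app:bregman}

We use the three-point identity
\begin{equation}\label{eq:3pt}
\ip{\nabla h(x)-\nabla h(y)}{p-x}=D(p,y)-D(p,x)-D(x,y),
\end{equation}
valid for $x,y\in\X_h$ and $p\in\dom h$. It follows by expanding the definitions, and it also holds for $f$ and $D_f$ on $\X_h$.

We also need a fact about segments. Let $x\in\X_h$, $p\in\ri\dom h$ and $x_s=x+s(p-x)$. For $0<s\le1$ we have $x_s\in\ri\dom h\subseteq\X_h$ \cite[Theorems 6.1 and 23.4]{Roc70}. By convexity, a difference quotient of $s\mapsto h(x_s)$ lies between the values of $\ip{\nabla h(x_s)}{p-x}$ at its two endpoints. Since $\nabla h$ is continuous,
\begin{equation}\label{eq:segment}
\frac{d}{ds}h(x_s)=\ip{\nabla h(x_s)}{p-x}\qquad\text{for }0\le s\le1,
\end{equation}
with one-sided derivatives at the ends.

The next lemma implies Proposition~\ref{prop:wellposed}, by induction on $t$.

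\begin{lemma}\label{lem:prox}
Suppose that $X_{t-1},X_{t-1}^+,Z_{t-1}^+\in\X_h$. For every $g\in\V^*$, the minimizer $z=P_t(g)$ exists and is unique, and $z,A_t(z)\in\X_h$. Moreover, with
\[
\nabla\Phi_t(z)=\nabla h(z)-\nabla h(Z_{t-1}^+)+\nabla h(A_t(z))-\nabla h(X_{t-1}^+),
\]
every $p\in\dom h$ satisfies
\begin{equation}\label{eq:VI}
t\ip g{z-p}\le\beta\ip{\nabla\Phi_t(z)}{p-z}=\beta\bigl[\Phi_t(p)-\Phi_t(z)-B_t(p,z)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The invertible affine map $A_t$ sends $\dom h$ into itself and $\ri\dom h$ into itself. Hence $\Phi_t$ is l.s.c.\ and convex, with domain $\dom h$. It is at least $\frac12\norm{\cdot-Z_{t-1}^+}^2$, so a minimizer $z$ exists.

The domains of $h$ and $h\circ A_t$ have a common relative interior point. The subdifferential of their sum is therefore the sum of their subdifferentials \cite[Theorem 23.8]{Roc70}, and the same holds after scaling and adding affine terms. Optimality of $z$ then forces $\partial h(z)$ and $\partial h(A_t(z))$ to be nonempty.

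For $p\in\ri\dom h$, differentiate the objective at $z$ in the direction $p-z$. By \eqref{eq:segment} and the identity $k_t(A_t(p)-A_t(z))=p-z$, the derivative is $\ip{tg+\beta\nabla\Phi_t(z)}{p-z}$, and it must be nonnegative. This inequality is affine in $p$, so it extends to $\dom h$. The equality in \eqref{eq:VI} follows by applying \eqref{eq:3pt} to each term of $\Phi_t$. Finally, \eqref{eq:VI} gives uniqueness, because $B_t(p,z)>0$ for $p\ne z$.
\end{proof}

Condition \eqref{eq:RC} bounds $f(p)-f(x)$ directly in terms of $D(x,p)$, whereas \eqref{eq:mixed} involves $D(p,x)$. Convexity lets us exchange the arguments.

\begin{lemma}\label{lem:RC}
If $f$ satisfies \eqref{eq:RC}, then $D_f(p,x)\le\frac52G\sqrt{2D(p,x)}$ for all $p,x\in\X_h$.
\end{lemma}

\begin{proof}
First let $p\in\ri\dom h$. With $x_s$ as above, put
\[
\varphi(s)=\ip{\nabla f(x_s)}{p-x},
\qquad
\psi(s)=\ip{\nabla h(x_s)-\nabla h(x)}{p-x}.
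\]
Both functions are nondecreasing on $[0,1]$. Their integrals are $f(p)-f(x)$ and $D(p,x)$, respectively. Also $s\psi(s)=D(x,x_s)+D(x_s,x)$. Applying \eqref{eq:RC} at $x_s$ gives
\[
s\varphi(s)\le G\sqrt{2D(x,x_s)}\le G\sqrt{2s\psi(s)} .
\]
Chebyshev's integral inequality for the nondecreasing functions $\sqrt s$ and $\varphi$, followed by Jensen's inequality, yields
\[
\tfrac23\bigl[f(p)-f(x)\bigr]\le\int_0^1\sqrt s\,\varphi(s)\,ds\le G\int_0^1\sqrt{2\psi(s)}\,ds\le G\sqrt{2D(p,x)}.
\]
For general $p\in\X_h$, approach $p$ along a segment from $\ri\dom h$. The bound passes to the limit because $f$ is l.s.c.\ and $D(\cdot,x)$ is convex. Adding \eqref{eq:RC} to the resulting bound on $f(p)-f(x)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Admissible triples add when functions are added. Let $\lambda>0$.

For (1), we have $D_{f_3}(p,x)\le2M\norm{p-x}\le\frac\lambda2\norm{p-x}^2+2M^2/\lambda$. So $(L+\lambda,\ell,2M^2/\lambda)$ is admissible. Take $k=T$, and note that the infimum of $\lambda R/T^2+2TM^2/\lambda$ is $2\sqrt2M\sqrt{R/T}$.

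For (2), Lemma~\ref{lem:RC} gives $D_{f_2}\le\lambda D+25G^2/(8\lambda)$. So $(0,\ell+\lambda,25G^2/(8\lambda))$ is admissible. Take $k=1$, and note that the infimum of $\lambda R/T+25G^2/(8\lambda)$ is $(5/\sqrt2)G\sqrt{R/T}$.

For (3), let $k\in\{1,T\}$ and put $r_1=R/(k^2T)$, $r_2=R/(kT)$ and $\delta=Mr_1^ar_2^b$. Since $u^av^b\le u+v+1$ for $u,v\ge0$, the triple $(\delta/r_1,\delta/r_2,\delta)$ is admissible. Each term in \eqref{eq:profile} then equals $k\delta$, so $\varepsilon_T\le3M(R/T)^{a+b}k^{1-2a-b}$. Take the better value of $k$.
\end{proof}

\section{Convergence analysis of \method}\label{app:analysis}

\subsection{The basic estimates}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Set $k_0=0$, so that $0\le k_t-1\le k_{t-1}$ for all $t\ge1$ in both types of run. Define the energy
\[
E_t=D(x^*,Z_t^+)+D(x^*,X_t^+)+k_tD(X_t,X_t^+).
\]
It is nonnegative, and $E_0=2D_*$. We first prove that
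\begin{equation}\label{eq:energy}
t\ip{g_t}{Z_t-x^*}\le\beta(E_{t-1}-E_t)+e_t .
\end{equation}

The relation $X_t^+=A_t(Z_t^+)$ can be written as
\[
x^*-Z_t^+=(x^*-X_t^+)+(k_t-1)(X_{t-1}-X_t^+).
\]
Use this decomposition for the damping part of $\nabla\Phi_t(Z_t^+)$, and apply \eqref{eq:3pt} three times:
\begin{align*}
&\ip{\nabla\Phi_t(Z_t^+)}{x^*-Z_t^+}\\
&\quad=D(x^*,Z_{t-1}^+)-D(x^*,Z_t^+)-D(Z_t^+,Z_{t-1}^+)\\
&\qquad+D(x^*,X_{t-1}^+)-D(x^*,X_t^+)-D(X_t^+,X_{t-1}^+)\\
&\qquad+(k_t-1)\bigl[D(X_{t-1},X_{t-1}^+)-D(X_{t-1},X_t^+)-D(X_t^+,X_{t-1}^+)\bigr].
\end{align*}
The last terms of the three lines add up to $-\Phi_t(Z_t^+)$. Drop the term $-(k_t-1)D(X_{t-1},X_t^+)$ and use $k_t-1\le k_{t-1}$. By \eqref{eq:VI}, we obtain
\begin{equation}\label{eq:a}
t\ip{g_t}{Z_t^+-x^*}\le\beta\bigl[E_{t-1}-E_t+k_tD(X_t,X_t^+)-\Phi_t(Z_t^+)\bigr].
\end{equation}

Three more applications of \eqref{eq:VI}, at $Z_t$, $Z_t^+$ and $\hat Z_t$, give
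\begin{align}
t\ip{\hat g_t}{Z_t-Z_t^+}&\le\beta\bigl[\Phi_t(Z_t^+)-\Phi_t(Z_t)-B_t(Z_t^+,Z_t)\bigr],\label{eq:b}\\
t\ip{g_t}{Z_t^+-Z_t}&\le\beta\bigl[\Phi_t(Z_t)-\Phi_t(Z_t^+)-B_t(Z_t,Z_t^+)\bigr],\label{eq:c}\\
B_t(Z_t,\hat Z_t)&\le\Phi_t(Z_t)-\Phi_t(\hat Z_t)\le\Phi_t(Z_t).\label{eq:d}
\end{align}
Adding \eqref{eq:b} and \eqref{eq:c} shows that
\begin{equation}\label{eq:e}
\beta k_tD(X_t,X_t^+)\le\beta\bigl[B_t(Z_t,Z_t^+)+B_t(Z_t^+,Z_t)\bigr]\le q_t .
\end{equation}
Now write
\[
t\ip{g_t}{Z_t-x^*}=t\ip{g_t}{Z_t^+-x^*}+t\ip{\hat g_t}{Z_t-Z_t^+}+q_t .
\]
By \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:d} and \eqref{eq:e}, the right side is at most $\beta(E_{t-1}-E_t)+2q_t-\beta S_t$. This proves \eqref{eq:energy}. Summing it and substituting $\nabla f(X_t)=g_t-U_t$ gives
\begin{equation}\label{eq:linear}
\sum_{t=1}^nt\ip{\nabla f(X_t)}{Z_t-x^*}\le2\beta D_*+\sum_{t=1}^ne_t+\sum_{t=1}^nt\ip{U_t}{x^*-Z_t}.
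\end{equation}

It remains to bound the left side from below. Write $\Delta=f-\min f$. Since $Z_t-x^*=(X_t-x^*)+(k_t-1)(X_t-X_{t-1})$, convexity gives
\[
t\ip{\nabla f(X_t)}{Z_t-x^*}\ge tk_t\Delta(X_t)-t(k_t-1)\Delta(X_{t-1}).
\]
In an inertial run, $tk_t=t(t+1)/2$ and $t(k_t-1)=(t-1)t/2$. The sum telescopes to $\frac12n(n+1)\Delta(X_n)$, and $X_n=\bar Z_n$ by induction. In a plain run, $X_t=Z_t$, and Jensen's inequality gives $\sum_tt\Delta(Z_t)\ge\frac12n(n+1)\Delta(\bar Z_n)$. In both cases, \eqref{eq:regret} follows from \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Let $p,z\in\{\hat Z_t,Z_t,Z_t^+\}$. By \eqref{eq:mixed} and strong convexity,
\begin{align*}
k_tD_f\bigl(A_t(p),A_t(z)\bigr)
&\le\frac{L}{2k_t}\norm{p-z}^2+\ell k_tD\bigl(A_t(p),A_t(z)\bigr)+k_t\delta\\
&\le(L/k_t+\ell)B_t(p,z)+k_t\delta .
\end{align*}
We have $Z_t-Z_t^+=k_t(X_t-X_t^+)$. The three-point identity for $f$ therefore gives
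\begin{align*}
\ip{\nabla f(X_t)-\nabla f(\hat X_t)}{Z_t-Z_t^+}
&=k_t\bigl[D_f(X_t^+,X_t)+D_f(X_t,\hat X_t)-D_f(X_t^+,\hat X_t)\bigr]\\
&\le(L/k_t+\ell)S_t+2k_t\delta .
\end{align*}
Also, $\ip{U_t-\hat U_t}{Z_t-Z_t^+}\le2\sigma\sqrt{2S_t}$. By the assumption on $\beta$,
\[
e_t\le4tk_t\delta+4t\sigma\sqrt{2S_t}-\tfrac\beta2S_t\le4tk_t\delta+16t^2\sigma^2/\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Choose an admissible triple and $k\in\{1,T\}$ for which the expression in \eqref{eq:profile} is at most $\varepsilon_T+\beta_0R/T^2$. Consider a run with weight $\beta\ge\bar\beta/4=8T^2\eta_T/R$ that is plain if $k=1$ and inertial otherwise. Then
\[
\beta\ge8T(L/k+\ell),\qquad\beta R\ge8T^2k\delta,\qquad\beta^2R\ge64T^3\sigma^2 .
\]
For $t\le T$, this run has $k_t\le k$ and $t/k_t\le2T/k$. So Lemma~\ref{lem:res} applies, and for every $n\le T$,
\[
\sum_{t=1}^ne_t\le4T^2k\delta+16T^3\sigma^2/\beta\le\tfrac34\beta R .
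\]
Such a run has no rejection in its first $T$ steps.

Let $i$ be the first index with $\beta_i\ge\bar\beta/4$. Since $\bar\beta\ge32\beta_0$, we have $i\ge1$, and hence $\beta_i<\bar\beta/2$. One of the runs $i$ and $i+1$ has the required type. Thus $J\le i+1$ and $2^J\beta_0=\beta_J\le\bar\beta$, which also gives $J\le\Lambda_T$.
\end{proof}

In the rest of this appendix, $H=R+2D_*$ and $\Delta=f-\min f$. By Lemma~\ref{lem:stab}, the condition $T\ge2\Lambda_T$ implies that $N=T-J\ge T/2$.

\subsection{The deterministic case}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $j\in\mathcal I$. The first $n_j$ residuals of run $j$ add up to at most $\beta_jR$. By Proposition~\ref{prop:regret}, the definition of $\mathcal I$, and Lemma~\ref{lem:stab},
\[
\Delta(Y_j)\le\frac{2\beta_jH}{n_j^2}\le\frac{98\beta_JH}{N^2}\le\frac{392\bar\beta H}{T^2}=12544\,\frac HR\,\eta_T .
\]
The output is a convex combination of these points, so \eqref{eq:main} follows. The two special cases follow from Proposition~\ref{prop:examples}.
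\end{proof}

\subsection{The stochastic case}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
\emph{Step 1.}
For $j,t\ge0$, define the deterministic numbers
\[
m_j=\frac T{14}\sqrt{\beta_j/\bar\beta},
\qquad
c_{j,t}=\frac1{\max\{t,m_j\}},
\qquad
w_{j,t}=tc_{j,t}\in[0,1].
\]
They are used only in the analysis. Let $\xi_{j,t}=\ip{U_t}{x^*-Z_t}$ at step $t$ of run $j$, and put
\[
Q_{j,n}=\beta_jH+\sum_{t=1}^nt\xi_{j,t}.
\]
Then $Q_{j,0}>0$. Proposition~\ref{prop:regret} and the acceptance test give
\begin{equation}\label{eq:Q}
Q_{j,n}\ge\tfrac12n(n+1)\Delta(\bar Z_n)\ge0\qquad\text{for }1\le n\le n_j .
\end{equation}
Since $c_{j,t}$ is nonincreasing in $t$, it follows that
\[
c_{j,t}Q_{j,t}\le c_{j,t-1}Q_{j,t-1}+w_{j,t}\xi_{j,t}\qquad\text{for }1\le t\le n_j .
\]
Summing over $t$, we obtain for every $j\le J$
\begin{equation}\label{eq:weighted}
0\le c_{j,n_j}Q_{j,n_j}\le\frac{\beta_jH}{m_j}+\sum_{t=1}^{n_j}w_{j,t}\xi_{j,t}.
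\end{equation}

If $j\in\mathcal I$, then $n_j\ge m_j$, because $N\ge T/2$ and $\beta_J\le\bar\beta$. In that case \eqref{eq:Q} gives $c_{j,n_j}Q_{j,n_j}\ge\frac12n_j\Delta(Y_j)$. By \eqref{eq:half} and convexity,
\[
\frac T8\Delta(\bar X_T)\le\frac12\sum_{j\in\mathcal I}n_j\Delta(Y_j)\le\sum_{j\le J}c_{j,n_j}Q_{j,n_j}.
\]
By \eqref{eq:geom}, we have $\sum_{j\le J}\beta_j/m_j\le14(2+\sqrt2)\bar\beta/T\le48\bar\beta/T$. Therefore, by \eqref{eq:weighted},
\begin{equation}\label{eq:path}
\frac T8\Delta(\bar X_T)\le\frac{48\bar\beta H}{T}+\sum_{\text{accepted }(j,t)}w_{j,t}\xi_{j,t}.
\end{equation}

\emph{Step 2.}
At each of the $T$ iterations, the indices $(j,t)$ and the point $Z_t$ are determined before the second oracle query. Moreover, $|w_{j,t}\xi_{j,t}|\le\sigma\rho$. By \eqref{eq:SFO}, the sum of $w_{j,t}\xi_{j,t}$ over all $T$ iterations has mean zero. At most $\Lambda_T$ iterations are rejected, so the sum in \eqref{eq:path} has expectation at most $\sigma\rho\Lambda_T$. Consequently,
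\[
\E[\Delta(\bar X_T)]\le\frac{384\bar\beta H}{T^2}+\frac{8\sigma\rho\Lambda_T}{T}\le C\,\frac HR\,\eta_T+\frac{8\sigma\rho\Lambda_T}{T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
Let $\mathbb B$ be the ball, and let $\iota$ be its indicator function in the sense of convex analysis. The interior of $\mathbb B$ meets $\ri\dom h$, so the sum rule gives $\dom\partial(h+\iota)=\X_h\cap\mathbb B$. Hence $h+\iota$ is a Bregman function on $\X\cap\mathbb B$, with the same selection $\nabla h$. The restricted method is \method{} applied to $f+\iota$ and $h+\iota$. Admissible triples remain admissible, so $\eta_T$ and $\Lambda_T$ can only decrease.

Since $\norm{x^*-x_\circ}^2\le2D_*\le RT/\log_2^2T$, the ball contains $x^*$. The other assumptions give $\Lambda_T\le3\log_2T\le T/2$. Theorem~\ref{thm:stoch} therefore applies with $\rho\le2\sqrt{RT}/\log_2T$. Its last term is at most $48\sigma\sqrt{R/T}\le48\eta_T$.
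\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
First take $f(x)=(x-T)^2/(2T)$ with exact derivatives. Then $\eta_T\le2/T^2$, $\Lambda_T\le6$ and $D_*=T^2/2$, so the bound \eqref{eq:main} is at most $4C$. Since $f\ge T/8$ on $[0,T/2]$, the output exceeds $T/2$ with probability at least $1-32C/T$.

Now take $\tilde f(x)=f(x)+2x$. It is minimized at $0$, and $\tilde f(x)-\tilde f(0)\ge x$. Let the oracle return $f'(x)+2T\zeta$, where $\zeta$ is a fresh Bernoulli variable with mean $1/T$. This oracle satisfies \eqref{eq:SFO} for $\tilde f$ with $\sigma=2T$. With probability at least $(1-1/T)^{2T}$, independently of the method's own randomness, all its answers agree with those for $f$. The expected error is thus at least
\[
\Bigl(1-\frac1T\Bigr)^{2T}\Bigl(1-\frac{32C}{T}\Bigr)\frac T2=\Omega(T).
\]
For this problem, $\sigma\rho/T=2T$, $D_*=0$ and $\eta_T=\bigoh(\sqrt T)$.
\end{proof}

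\begin{thebibliography}{99}
\small
\bibitem{AO26} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{AM21} K.~Antonakopoulos and P.~Mertikopoulos. Adaptive first-order methods revisited: Convex optimization without Lipschitz requirements. arXiv:2107.08011, 2021.
\bibitem{AT06} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.}, 16(3), 2006.
\bibitem{BBT17} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \emph{Math. Oper. Res.}, 42(2), 2017.
\bibitem{BDX11} B.~Birnbaum, N.~R. Devanur, and L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. In \emph{EC}, 2011.
\bibitem{CH24} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. In \emph{COLT}, 2024.
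\bibitem{CST21} M.~B. Cohen, A.~Sidford, and K.~Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In \emph{ITCS}, 2021.
\bibitem{Cut19} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
\bibitem{DGN14} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146, 2014.
\bibitem{DTAB22} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.
\bibitem{GP18} D.~H. Gutman and J.~F. Pe\~na. Perturbed Fenchel duality and first-order methods. arXiv:1812.10198, 2018.
\bibitem{HRX21} F.~Hanzely, P.~Richt\'arik, and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Comput. Optim. Appl.}, 79(2), 2021.
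\bibitem{KLBC19} A.~Kavis, K.~Y. Levy, F.~Bach, and V.~Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. In \emph{NeurIPS}, 2019.
\bibitem{KDPT26} F.~Kunstner, R.~D'Orazio, V.~S. Portella, and A.~Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.
\bibitem{Lan12} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.
\bibitem{LYC18} K.~Y. Levy, A.~Yurtsever, and V.~Cevher. Online adaptive methods, universality and acceleration. In \emph{NeurIPS}, 2018.
\bibitem{Liu26} Z.~Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
\bibitem{Lu19} H.~Lu. ``Relative continuity'' for non-Lipschitz nonsmooth convex optimization using stochastic (or deterministic) mirror descent. \emph{INFORMS J. Optim.}, 1(4), 2019.
\bibitem{LFN18} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28(1), 2018.
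\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15(1), 2004.
\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes15} Y.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152, 2015.
\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Sci26} D.~Scieur. ABrA-GD: Adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. arXiv:2609.38741, 2026.
\bibitem{SGDTA22} F.~Stonyakin, A.~Gasnikov, P.~Dvurechensky, A.~Titov, and M.~Alkousa. Generalized mirror prox algorithm for monotone variational inequalities: Universality and inexact oracle. \emph{J. Optim. Theory Appl.}, 194, 2022.
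\bibitem{STASG21} F.~Stonyakin, A.~Titov, M.~Alkousa, O.~Savchuk, and A.~Gasnikov. Adaptive algorithms for relatively Lipschitz continuous convex optimization problems. arXiv:2107.05765, 2021.
\bibitem{ZPSH20} Y.~Zhou, V.~S. Portella, M.~Schmidt, and N.~J.~A. Harvey. Regret bounds without Lipschitz continuity: Online learning with relative-Lipschitz losses. In \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
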